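# Estimation Error of Fair Supervised Learning via A Single Supermartingale

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adversarial penalties are a common way to make a predictor fair, and their guarantees rest on uniform bounds over two neural networks at once. This work gives a short, self-contained proof of the estimation error theorem of Sohn, Song and Lin for their random-sampler penalty. The usual route to such a theorem passes through symmetrization, the contraction theorem, and McDiarmid's inequality. We replace the three by one supermartingale, which starts below the Rademacher term and ends above the estimation error. Its drift is controlled by a four-line inequality for a single observation. The argument also lowers the failure probability from $3\delta$ to $\delta$ and removes the constants that diverge as the discriminator approaches $0$ or $1$.

## 1 INTRODUCTION

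When predictions inform decisions about people, it is often required that they be independent of protected attributes. One established approach trains the predictor against an adversary that searches for dependence (Edwards and Storkey, 2016; Zhang et al., 2018). Sohn et al. (2024) let the adversary distinguish a score paired with the true attribute from the same score paired with an independently drawn attribute. This works for discrete, continuous, and mixed attributes alike.

Their main theorem (Theorem 1 there) bounds the excess population objective of the trained model by Rademacher complexities and a deviation term of order $\sqrt{\log(1/\delta)/n}$. Its proof treats the loss and the two halves of the penalty separately, each with its own concentration and symmetrization argument.

In what follows, $X$ is the covariate vector, $Y$ the response, and $A$ the sensitive attribute. For i.i.d. copies $Z_1,\dots,Z_n$ of a random variable $Z$, we write $\mathbf E\ell=\mathbf E[\ell(Z)]$ and $\hat{\mathbf E}\ell=\frac1n\sum_i\ell(Z_i)$. The signs $\epsilon,\epsilon_1,\dots,\epsilon_n$ are uniform on $\{-1,1\}$ and independent of each other and of the data. For $\delta\in(0,1)$, we put $\tau=\sqrt{\log(1/\delta)/(2n)}$.

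This paper makes three contributions.

- First, we exchange one centered observation for one Rademacher term directly. No ghost sample appears, and the logarithm in the penalty is removed in the same step.
- Second, we use these exchanges as the increments of a supermartingale. One pass through the sample then gives both the complexity term and the deviation term, for all parts of the objective together.
- Third, we deduce the theorem of Sohn et al. (2024) for both of its losses and every $\lambda\ge0$, with constants no larger than theirs.

## 2 RELATED WORKS

**Symmetrization and contraction.** The standard Rademacher bound (Koltchinskii and Panchenko, 2002; Bartlett and Mendelson, 2002) has three stages. McDiarmid's (1989) inequality compares a supremum with its mean, a ghost sample introduces random signs, and the contraction theorem (Ledoux and Talagrand, 1991) removes a Lipschitz function.

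Sohn et al. (2024), following Ji et al. (2021), run the first two stages three times. In place of the third, they bound the absolute value of a sum of differences of $\log D$ by a multiple of the corresponding quantity for the logit of $D$. Lipschitz continuity alone does not give this, since the second sum can cancel when the first does not. The usual repair is the contraction theorem.

The most economical related analysis we know is that of Birrell (2025), for generative adversarial networks. It splits the error into one-sided suprema and obtains a single tail bound through McDiarmid's inequality. We use the same kind of splitting. Table 1 compares our proof with the standard route after these savings have been made.

**Potentials and beyond.** Our argument combines three known devices. The exchange of two indices in Proposition 1 comes from the proof of contraction by Meir and Zhang (2003); see also Maurer (2016). A potential with observed data in the past and random signs in the future is used for online learning by Rakhlin et al. (2012). The exponential estimate is due to Hoeffding (1963) and Azuma (1967). The saving comes from applying the index exchange directly to a centered observation, inside the martingale argument that concentration needs anyway. All three devices are proved below in the form used.

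*Table 1: Ingredients of proofs of the estimation error bound.*

| Proof | Ghost sample | Contraction theorem | Concentration | Failure probability |
|---|---|---|---|---|
| Sohn et al. (2024) | yes | needed for repair | McDiarmid, three times | $3\delta$ |
| Standard route, terms merged | yes | yes | McDiarmid, once | $\delta$ |
| This work | no | no | Hoeffding's lemma, iterated | $\delta$ |

## 3 METHODOLOGY

### 3.1 Replacing One Observation

Let $Z$ take values in a compact metric space $\mathcal Z$, and let $T$ be a nonempty compact metric space. A *family* $\ell=(\ell_t)_{t\in T}$ is a continuous real function $(t,z)\mapsto\ell_t(z)$. All suprema below are therefore bounded and measurable.

**Definition 1 (Domination).** A family $u$ *dominates* a family $\ell$ if
$$|\ell_s(z)-\ell_t(z)|\le|u_s(z)-u_t(z)|\qquad\text{for all }s,t\in T,\ z\in\mathcal Z.$$

If $u$ dominates $\ell$, then it also dominates $-\ell$.

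**Proposition 1.** *If $u$ dominates $\ell$, then for every continuous $b:T\to\mathbb R$,*
$$\mathbf E\sup_t\big[b_t+\ell_t(Z)-\mathbf E\ell_t\big]\le\mathbf E\sup_t\big[b_t+2\epsilon\,u_t(Z)\big].$$

The proof, in Supplementary A.1, gives half of $b_t$ to the observation and half to its mean. The two halves then become the two values of $\epsilon$.

### 3.2 Extension to the Whole Sample

**Definition 2 (Rademacher Complexity).** For a family $u$,
$$\mathcal R(u)=\mathbf E\sup_t\Big|\frac1n\sum_{i=1}^n\epsilon_iu_t(Z_i)\Big|.$$

Since $b$ is arbitrary in Proposition 1, it can hold the contribution of the other $n-1$ observations. Replacing the observations in turn gives the next result, which is proved in Supplementary B.1.

**Proposition 2.** *For $j=1,\dots,m$, suppose that $u^j$ dominates $\ell^j$ and that $|\ell^j_t(z)-\ell^j_t(z')|\le c_j$ for all $t,z,z'$. Then, with probability at least $1-\delta$,*
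$$\sum_{j=1}^m\sup_t\,(\hat{\mathbf E}-\mathbf E)\ell^j_t\le\sum_{j=1}^m\big(2\mathcal R(u^j)+c_j\tau\big).$$

## 4 THEORY

We work in the setting of Sohn et al. (2024). The data satisfy $\|X\|\le B$ and $A\in[0,1]^l$. With $\sigma(s)=1/(1+e^{-s})$, the loss is one of the following:

- the cross-entropy $L(y,s)=-y\log\sigma(s)-(1-y)\log(1-\sigma(s))$, with $Y\in\{0,1\}$;
- the absolute error $L(y,s)=|y-s|$, with $Y\in[0,1]$.

The sampler supplies a copy $A'$ of $A$ independent of $(X,A,Y)$, and we observe $n$ i.i.d. copies of $Z=(X,A,Y,A')$. This is the sampling model of the original proof. Recycling the observed attributes, which Sohn et al. use as an approximate implementation of the sampler, is analyzed neither there nor here.

The scores $h\in\mathcal H$ and the logits $f\in\mathcal F$ are fully connected networks with a linear last layer. Their weights range over Frobenius balls of radii $M_v(i)$ and $M_w(i)$. Their activations are $K_\psi(i)$- and $K_\kappa(i)$-Lipschitz. Taking products over the layers, $h$ and $f$ are thus Lipschitz with constants
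$$K_h=\prod_iM_v(i)\prod_iK_\psi(i),\qquad K_f=\prod_iM_w(i)\prod_iK_\kappa(i).$$
Fix bounds $0<\gamma_0\le\sigma(h(x))\le\gamma_1<1$ and $0<\nu_0\le\sigma(f(h(x),a))\le\nu_1<1$, valid for all $h,f,x,a$.

With the discriminator $D=\sigma\circ f$, the population objective is
$$d(h;\lambda)=\mathbf E\,L(Y,h(X))+\lambda\sup_{f\in\mathcal F}\mathbf E\big[\log D(h(X),A)+\log(1-D(h(X),A'))\big].$$
Replacing $\mathbf E$ by $\hat{\mathbf E}$ gives $\hat d(h;\lambda)$. Let $\hat h^*$ be any minimizer of $\hat d(\cdot;\lambda)$ over $\mathcal H$.

Let $\mathcal R(\mathcal L)$ be the complexity of $\mathcal L=\{L(y,h(x))\}$. The class $\mathcal D=\{f(h(x),a)\}$ is evaluated on two samples. We write $\mathcal R_{\rm joint}(\mathcal D)$ for its complexity on $(X_i,A_i)$ and $\mathcal R_{\rm prod}(\mathcal D)$ for its complexity on $(X_i,A_i')$. The original proof uses the one symbol $\mathcal R(\mathcal D)$ for both samples, so we let $\mathcal R(\mathcal D)$ denote the larger of the two (see Remark 1). Finally, put
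$$F_D=K_f\sqrt{l+4B^2K_h^2},\qquad
F_L=\begin{cases}\dfrac{\max\{|2\gamma_1-1|,\,2BK_h\}}{\min\{\gamma_0,\,1-\gamma_1\}}&\text{(cross-entropy)},\\[2ex]1+2BK_h&\text{(absolute error)}.\end{cases}$$

**Theorem 1 (Estimation Error).** *For every $\lambda\ge0$, with probability at least $1-\delta$,*
$$0\le d(\hat h^*;\lambda)-\inf_{h\in\mathcal H}d(h;\lambda)\le4\mathcal R(\mathcal L)+2F_L\tau+4\lambda\big(\mathcal R_{\rm joint}(\mathcal D)+\mathcal R_{\rm prod}(\mathcal D)+F_D\tau\big).$$

The proof is one application of Proposition 2 (Supplementary C.1). To compare with the original theorem, let $C_\nu=1/\nu_0+1/(1-\nu_1)$. The constants of Sohn et al. (2024) are exactly
$$F_{\mathbf V,\psi,B,\gamma_0,\gamma_1}=F_L,\qquad F_{\nu_0,\nu_1}=2C_\nu,\qquad F_{\mathbf W,\mathbf V,B,\kappa,\psi,l,\nu_0,\nu_1}=C_\nu F_D.$$

**Corollary 1 (Theorem 1 of Sohn et al., 2024).** *For every $\lambda\ge0$, with probability at least $1-\delta$, and hence at least $1-3\delta$,*
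$$\Big|d(\hat h^*;\lambda)-\inf_{h\in\mathcal H}d(h;\lambda)\Big|\le4\mathcal R(\mathcal L)+2F_L\tau+2\lambda\big(2C_\nu\mathcal R(\mathcal D)+C_\nu F_D\tau\big).\tag{1}$$

**Remark 1.** Sohn et al. write out $\mathcal R(\mathcal D)$ for the joint sample and then reuse it for the product sample. Under the stated assumptions it has to cover both: Supplementary C.3 shows that (1) can fail with $\mathcal R_{\rm joint}(\mathcal D)$ alone. That example plays no part in the proof of Theorem 1. It uses a Lipschitz activation that mixes coordinates. For coordinatewise activations, we neither prove nor refute the joint-only variant with these constants.

## 5 CONCLUSION

The estimation error bound for the random-sampler penalty follows from an inequality for one observation and one supermartingale. The networks enter only through the ranges of their outputs and their Rademacher complexities. Because $\log\sigma$ is 1-Lipschitz on the whole line, the bound does not need the factors $1/\nu_0$ and $1/(1-\nu_1)$. A natural next step is to treat attributes recycled from the observed sample, where the observations are no longer independent.

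## References

Azuma, K. (1967). Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal*, 19.

Bartlett, P. L. and Mendelson, S. (2002). Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR*, 3.

Birrell, J. (2025). Statistical error bounds for GANs with nonlinear objective functionals. arXiv:2406.16834.

Edwards, H. and Storkey, A. (2016). Censoring representations with an adversary. *ICLR*.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA*, 58.

Ji, K., Zhou, Y., and Liang, Y. (2021). Understanding estimation and generalization error of generative adversarial networks. *IEEE Transactions on Information Theory*, 67.

Koltchinskii, V. and Panchenko, D. (2002). Empirical margin distributions and bounding the generalization error of combined classifiers. *Annals of Statistics*, 30.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

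Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. arXiv:1605.00251.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*. Cambridge University Press.

Meir, R. and Zhang, T. (2003). Generalization error bounds for Bayesian mixture algorithms. *JMLR*, 4.

Rakhlin, A., Shamir, O., and Sridharan, K. (2012). Relax and localize: from value to algorithms. arXiv:1204.0870.

Sohn, J., Song, Q., and Lin, G. (2024). Fair supervised learning with a simple random sampler of sensitive attributes. *AISTATS*. arXiv:2311.05866.

Zhang, B. H., Lemoine, B., and Mitchell, M. (2018). Mitigating unwanted biases with adversarial learning. arXiv:1801.07593.

---

# Supplementary Materials

## A DETAILS OF SECTION 3.1

### A.1 Proof of Proposition 1

Write $b_t+\ell_t(Z)-\mathbf E\ell_t=[\tfrac12b_t+\ell_t(Z)]+\mathbf E[\tfrac12b_t-\ell_t(Z)]$. Maximizing the two terms separately and using $\sup\mathbf E\le\mathbf E\sup$, we obtain
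$$\begin{aligned}
\mathbf E\sup_t\big[b_t+\ell_t(Z)-\mathbf E\ell_t\big]
&\le\mathbf E\sup_s\big[\tfrac12b_s+\ell_s(Z)\big]+\mathbf E\sup_t\big[\tfrac12b_t-\ell_t(Z)\big]\\
&\le\mathbf E\sup_{s,t}\big[\tfrac12(b_s+b_t)+|u_s(Z)-u_t(Z)|\big]\\
&=\tfrac12\mathbf E\sup_s\big[b_s+2u_s(Z)\big]+\tfrac12\mathbf E\sup_t\big[b_t-2u_t(Z)\big]\\
&=\mathbf E\sup_t\big[b_t+2\epsilon\,u_t(Z)\big].
\end{aligned}$$
The second line puts both suprema under one expectation and applies domination. In the third line the absolute value can be dropped, because exchanging $s$ and $t$ leaves $b_s+b_t$ unchanged. ∎

## B DETAILS OF SECTION 3.2

### B.1 Proof of Proposition 2

Let $c=\sum_jc_j$. We may assume $c>0$, since otherwise the left side of the claim is zero. For $0\le k\le n$, let $\mathbf E_k$ denote expectation given $Z_1,\dots,Z_k$, and define
$$\Phi_k=\sum_{j=1}^m\mathbf E_k\sup_t\Big[\sum_{i\le k}\big(\ell^j_t(Z_i)-\mathbf E\ell^j_t\big)+\sum_{i>k}2\epsilon_iu^j_t(Z_i)\Big].$$
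Then $\Phi_n/n$ is the left side of the claim, and $\Phi_0/n\le2\sum_j\mathcal R(u^j)$.

The brackets in $\Phi_k$ and $\Phi_{k-1}$ differ only in their $k$th summand. Condition on all $(Z_i,\epsilon_i)$ with $i\ne k$, and apply Proposition 1 with $b_t$ equal to the sum of the other summands. Taking $\mathbf E_{k-1}$ and summing over $j$ gives
$$\mathbf E_{k-1}\Phi_k\le\Phi_{k-1}.$$
Moreover, changing $Z_k$ moves the $j$th bracket of $\Phi_k$ by at most $c_j$, for every $t$. Given $Z_1,\dots,Z_{k-1}$, the variable $\Phi_k$ therefore lies in an interval of length $c$.

Any random variable $\xi$ in an interval of length $c$ satisfies $\log\mathbf Ee^{\theta\xi}\le\theta\,\mathbf E\xi+\theta^2c^2/8$ (Hoeffding's lemma). Indeed, the left side has value $0$ and derivative $\mathbf E\xi$ at $\theta=0$. Its second derivative is the variance of a tilted law on the same interval, which is at most $c^2/4$.

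Hence $\mathbf E_{k-1}e^{\theta\Phi_k}\le e^{\theta\Phi_{k-1}+\theta^2c^2/8}$ for $\theta>0$. Iterating, and applying Markov's inequality with $\theta=4\tau/c$, we get
$$P(\Phi_n-\Phi_0>nc\tau)\le e^{n\theta^2c^2/8-\theta nc\tau}=e^{-2n\tau^2}=\delta.\qquad∎$$

## C DETAILS OF SECTION 4

### C.1 Proof of Theorem 1

Let $T$ be the compact set of weights of the pairs $t=(h,f)$. We use the following families.

| $j$ | $\ell^j_t$ | $u^j_t$ | $c_j$ |
|---|---|---|---|
| 1 | $L(y,h(x))$ | $L(y,h(x))$ | $F_L$ |
| 2 | $\lambda\log\sigma(f(h(x),a))$ | $\lambda f(h(x),a)$ | $\lambda F_D$ |
| 3 | $\lambda\log\sigma(-f(h(x),a'))$ | $\lambda f(h(x),a')$ | $\lambda F_D$ |

For $j=1,2,3$, also put $(\ell^{j+3},u^{j+3},c_{j+3})=(-\ell^j,u^j,c_j)$.

Domination holds because $(\log\sigma)'=1-\sigma\in(0,1)$. As the data vary, $h(x)$ changes by at most $2BK_h$, and so $f(h(x),a)$ changes by at most $F_D$. This verifies $c_2$, $c_3$, and, for the absolute error, $c_1$.

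The cross-entropy equals $-\log\sigma((2y-1)h(x))$. Negating the last layer shows that $-h\in\mathcal H$, so $\sigma(\pm h(x))\in[1-\gamma_1,\gamma_1]$. This loss therefore changes by at most
$$\log\frac{\gamma_1}{1-\gamma_1}\le\frac{2\gamma_1-1}{1-\gamma_1}\le F_L.$$

Now $d(h;\lambda)=\sup_f\mathbf E(\ell^1_t+\ell^2_t+\ell^3_t)$, and likewise for $\hat d$ with $\hat{\mathbf E}$. A difference of suprema is at most the supremum of the differences. Since $\hat d(\hat h^*;\lambda)\le\hat d(h;\lambda)$ for every $h\in\mathcal H$,
$$d(\hat h^*;\lambda)-d(h;\lambda)\le(d-\hat d)(\hat h^*;\lambda)+(\hat d-d)(h;\lambda)\le\sum_{j=1}^6\sup_t\,(\hat{\mathbf E}-\mathbf E)\ell^j_t.$$
The right side does not depend on $h$. By Proposition 2, with probability at least $1-\delta$ it is at most
$$4\big(\mathcal R(\mathcal L)+\lambda\mathcal R_{\rm joint}(\mathcal D)+\lambda\mathcal R_{\rm prod}(\mathcal D)\big)+(2F_L+4\lambda F_D)\tau.\qquad∎$$

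### C.2 Proof of Corollary 1

Since $\nu_0\le\nu_1$, we have $C_\nu\ge1/\nu_0+1/(1-\nu_0)\ge4$. The penalty term in Theorem 1 is at most $8\lambda\mathcal R(\mathcal D)+4\lambda F_D\tau$. This is at most half of the penalty term in (1). ∎

### C.3 The Example in Remark 1

This subsection only justifies the reading of $\mathcal R(\mathcal D)$. We construct a sequence of problems whose estimation error exceeds a positive constant with probability tending to one. Along it, the right side of (1) with $\mathcal R_{\rm joint}(\mathcal D)$ in place of $\mathcal R(\mathcal D)$ tends to zero for every fixed $\delta$. Limits are as $n\to\infty$, and $\eta=n^{-0.4}$.

**Data and scores.** Take independent $X\sim{\rm Unif}[-1,1]$ and $U\sim{\rm Unif}[0,1]$. Let $A=(|X|,U)$ and $Y=\mathbf 1\{X>0\}$. The law $P$ of $(X,A)$ lives on two rectangles in $\mathbb R^3$, whereas the law $Q$ of $(X,A')$ is uniform on a box.

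Use the cross-entropy and $h_v(x)=vx$ with $|v|\le1$. The risk $R(v)=\mathbf E\log(1+e^{-v|X|})$ is continuous and strictly decreasing. Put $G=R(0)-R(1)$, and fix $v_0\in(0,1)$ with $R(v_0)-R(1)\ge0.999G$.

**Discriminators.** Let $\phi_1,\dots,\phi_K$ list the functions $y\mapsto\max_{q\in S}(\eta-\|y-q\|)_+$ on $\mathbb R^3$, where $S$ runs over the nonempty $4\eta$-separated subsets of $n^{-1}\mathbb Z^3\cap[-1,1]^3$. Take two hidden layers of width four, the radii $M_w=(2,2,1)$, and the activations
$$\kappa_1(y,r)=(y,\,r+2nK),\qquad\kappa_2(y,r)=\Big(\sum_{k=1}^K\big(1-|r/n-2k|\big)_+\phi_k(y),\,0,\,0,\,0\Big).$$
At most one summand is nonzero. Both activations are 2-Lipschitz and $|f|\le\eta$, so $F_L$, $F_D$ and $C_\nu$ can be taken independent of $n$. Writing $z=(x,a)$, we have two facts.

(i) Every member of $\mathcal D$ is uniformly within $O(\eta/n)$ of some $\alpha\phi_k(Hz+y_0)$, with $|\alpha|\le1$ and $H$ linear. Indeed, the input $r$ of $\kappa_2$ varies by $O(1)$ over the box, and $\kappa_2$ is $(\eta/n)$-Lipschitz in $r$.

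(ii) For $v\ge v_0$ and any $k$, some $f\in\mathcal F$ satisfies $f(h_v(x),a)=-\phi_k(v_0z)$. To see this, take $W_1(s,a)=(v_0s/v,\,v_0a,\,0)$, $W_2={\rm diag}(1,1,1,k/K)$, and the last layer $(-1,0,0,0)$.

**Joint complexity.** Cut the support of $P$ into $N=O(\rho^{-2})$ cells of diameter at most $\rho=n^{-0.45}$. Members of $\mathcal D$ are bounded by $\eta$ and vary by $O(\rho)$ on each cell. The sum of the signs of the points in a cell of mass $\pi$ has expected absolute value at most $\sqrt{n\pi}$. By the Cauchy–Schwarz inequality,
$$\mathcal R_{\rm joint}(\mathcal D)\le O(\rho)+\eta\sqrt{N/n}=o(\eta).$$
The same partition gives $\mathcal R(\mathcal L)=o(1)$. By Proposition 2, the empirical risk then converges to $R$ uniformly in probability.

**Population penalty.** Define
$$J(v)=\eta^{-1}\sup_f\mathbf E\big[f(h_v(X),A)-f(h_v(X),A')\big]\ge0,$$
and define $\hat J(v)$ in the same way with $\hat{\mathbf E}$. Since $\log\sigma(s)=-\log2+s/2+O(s^2)$, the population penalty is $-2\log2+\eta J(v)/2+O(\eta^2)$. The same holds for the empirical penalty with $\hat J$.

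The average of $\phi_k$ over any segment of length at least $\eta/10$ is at most $0.992\eta$. To see this, cut the segment into pieces with lengths in $[\eta/10,\eta/5]$. The set $\{\phi_k>0.99\eta\}$ consists of balls of radius $\eta/100$, and each piece meets at most one of them. So this set covers at most a fifth of each piece.

Now compare the means of $\phi_k(Hz+y_0)$ under $P$ and $Q$.

- If $\|He_1\|<\eta/10$, they differ by at most $\eta/5$, because $P$ and $Q$ have the same $a$-marginal.
- Otherwise, one of the vectors $H(e_2\pm e_1)$ also has length at least $\eta/10$. The law $Q$ is a mixture of uniform laws on translates of $[0,2e_1]$. The two halves of $P$ are such mixtures for $[0,e_2+e_1]$ and $[0,e_2-e_1]$. Hence both means lie in $[0,0.996\eta]$.

By (i), $J(v)\le0.996+o(1)$ for all $v$.

**Empirical penalty.** At $v=0$, the two samples $(0,A_i)$ and $(0,A_i')$ have the same law. The complexity of $\mathcal F$ on each is at most $\mathcal R_{\rm joint}(\mathcal D)$, so Proposition 2 gives $\hat J(0)=o_P(1)$.

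Call the point $v_0(X_i,A_i')$ *isolated* if it is farther than $5\eta$ from the other such points and from $v_0\,{\rm supp}P$. A given point fails to be isolated with probability $O(n\eta^3+\eta)=o(1)$. Rounding the isolated points to the grid gives a function $\phi_k$ that is at least $\eta-1/n$ at each of them and vanishes on $v_0\,{\rm supp}P$. By (ii), $\inf_{v\ge v_0}\hat J(v)\ge1-o_P(1)$.

**Estimation error.** Set $\lambda=2G/(0.998\eta)$. Uniformly over $v\ge v_0$,
$$\hat d(h_v;\lambda)-\hat d(h_0;\lambda)\ge-G+G/0.998-o_P(1).$$
With probability tending to one, $\hat h^*$ therefore has slope below $v_0$. In that case,
$$d(\hat h^*;\lambda)-d(h_1;\lambda)\ge0.999G-\frac{0.996}{0.998}G-o(1)\ge0.001G-o(1).$$
In contrast, the right side of (1) computed with $\mathcal R_{\rm joint}(\mathcal D)$ is $o(1)+O(\eta^{-1})\big(o(\eta)+O(n^{-1/2})\big)=o(1)$. ∎
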